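# A pointwise comparison of accelerated and unaccelerated alternating projections for any number of subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of alternating projections (MAP) onto $k$ closed subspaces of a Hilbert space can be combined with a line search. Bauschke, Deutsch, Hundal, and Park proved that the resulting method is at least as accurate as the MAP when $k=2$, and that this can fail for more subspaces. We prove a comparison for every $k$ and every starting point. The squared error after $n$ accelerated iterations is at most the squared error after $\lceil(1-\varepsilon)kn/(k-1)\rceil$ iterations of the MAP, plus $C\exp(-cn/L)$ times the initial squared error. Here $L\ge2$ is a bound on the step sizes used, and $C,c>0$ depend only on $k$ and $\varepsilon$. The estimate persists if the steps are truncated at a fixed level $L$, and the remainder is then exponentially small. A remainder is unavoidable in general, and for $k\ge100$ its dependence on $L$ cannot be removed. The gain $1/(k-1)$ has the best possible order in $k$.

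## 1. Introduction

Let $M_1,\dots,M_k$ $(k\ge2)$ be closed subspaces of a real Hilbert space $X$, with intersection $M$ and orthogonal projections $P_1,\dots,P_k$. Put $T=P_k\cdots P_1$. The method of alternating projections, or MAP, approximates $P_Mx$ by $T^nx$. By the von Neumann–Halperin theorem [10], its errors
$$e_n:=\|T^nx-P_Mx\|$$
decrease to zero. If $M_1^\perp+\dots+M_k^\perp$ is not closed, they can do so arbitrarily slowly (see [2]).

The *accelerated MAP* of Gubin, Polyak, and Raik [9] and Gearhart and Koshy [8] is the iteration
$$x_1=Tx,\qquad x_{n+1}=x_n+t_n(Tx_n-x_n),\tag{1.0.1}$$
with $t_n=t(x_n)$. Here $t(z):=\langle z,z-Tz\rangle/\|z-Tz\|^2$ if $Tz\ne z$, and $t(z):=1$ otherwise. This step minimizes the distance to $P_Mx$ along the line through $x_n$ and $Tx_n$. The basic comparison between the two methods is the following.

**Theorem** (Bauschke, Deutsch, Hundal, and Park [4, Theorems 3.20 and 3.23]). *If $k=2$, the accelerated MAP satisfies $\|x_n-P_Mx\|\le e_n$ for all $x$ and $n$. The same holds if $T$ is any selfadjoint, nonnegative, nonexpansive operator and $M=\operatorname{Fix}T$.*

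They also found five subspaces and a point $x$ for which $e_3=0$, although no $x_n$ equals $P_Mx$ [4, Example 3.24]. Later work includes sharp worst-case linear rates for two subspaces [3], [5], an extension to affine subspaces [14], and Krylov versions that retain earlier iterates [11]. To our knowledge, this work gives no bound for $\|x_n-P_Mx\|$ by the errors of the MAP from the same starting point when $k\ge3$ and the product is not symmetrized.

We prove such a bound. It also covers the method *truncated at level* $L\ge2$, that is, (1.0.1) with $t_n=\min\{t(x_n),L\}$.

**Theorem** (see Theorem 3.7). *Let $k\ge2$, $\kappa=k/(k-1)$, and $0<\varepsilon<1$. There are $C,c>0$, depending only on $k$ and $\varepsilon$, such that*
$$\|x_n-P_Mx\|^2\le e_{\lceil(1-\varepsilon)\kappa n\rceil}^2+C\exp(-cn/L)\,e_1^2\quad\text{for all }x\in X,\ n\in\mathbb N.\tag{1.0.2}$$
*This holds for the accelerated MAP with $L=\max\{2,t_1,\dots,t_{n-1}\}$, and for the method truncated at any level $L\ge2$.*

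The leading term has coefficient one, and nothing is assumed about the angles between the subspaces. For bounded steps, therefore, the failure found in [4] is exponentially small. Apart from that remainder, the line search saves a fixed proportion of the iterations for every $k$. For instance, if the steps are bounded and $(e_n-e_{n+1})^{1/n}\to1$, then $x_n$ is eventually strictly more accurate than $T^nx$ (Corollary 3.8).

For the untruncated method, (1.0.2) is informative only when the longest step is small compared with $n$. Example 3.11 shows that some such restriction is necessary for $k\ge100$. Example 3.10 shows that $\kappa$ cannot be replaced by a number larger than $2/(1+\cos^k(\pi/k))$. We do not optimize $C$ and $c$, and for $k=2$ our estimate does not contain the remainder-free inequality of [4].

The proof has two parts. First, a step of size $t$ achieves almost as much as $t$ iterations of the MAP, in an averaged sense. This is a version of the exchange argument of [4, Lemma 3.19] that does not need selfadjointness. Second, although individual steps can be close to $\kappa/2$, their mean is at least nearly $\kappa$ unless some residual is exponentially small.

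## 2. Iterated projections and their semigroup

In this section we isolate the two properties of $T$ that will be used.

**Definition 2.1.** Let $K\ge1$ and $1\le\kappa\le2$. A nonexpansive linear operator $T$ on $X$ is of **class $(K,\kappa)$** if its range lies in a closed subspace $Y$ on which $B:=(I-T)|_Y$ satisfies
$$\kappa\|By\|^2\le2\langle By,y\rangle,\tag{2.1.1}$$
$$|\langle By,z\rangle|\le K[y][z]\tag{2.1.2}$$
for all $y,z\in Y$. Here $[y]:=\langle By,y\rangle^{1/2}$, which is a seminorm by (2.1.1).

For example, selfadjoint, nonnegative, nonexpansive operators are of class $(1,2)$.

The three lemmas below are essentially known, and we include proofs for completeness. For the sector condition (2.1.2) for products of projections, see [7] and [2]. The constant $k/(k-1)$ comes from the usual composition rule for averaged operators [6], and (2.2.1) underlies the step formula of [14]. For the semigroup theory, see [12, Chapter IX].

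**Lemma 2.2.** *The operator $T=P_k\cdots P_1$ is of class $(2k,\,k/(k-1))$, with $Y=M_k$.*

*Proof.* For $y\in M_k$, put $u_i(y):=(I-P_i)P_{i-1}\cdots P_1y\in M_i^\perp$. Then $By=\sum_iu_i(y)$. Since $z-\sum_{j\le i}u_j(z)\in M_i$, we have
$$\langle By,z\rangle=\sum_{1\le j\le i\le k}\langle u_i(y),u_j(z)\rangle .$$
Taking $z=y$ gives
$$2\langle By,y\rangle=\|By\|^2+\sum_i\|u_i(y)\|^2.\tag{2.2.1}$$
Hence $|\langle By,z\rangle|\le\sum_i\|u_i(y)\|\sum_j\|u_j(z)\|\le2k[y][z]$.

Also $By=P_kBy=P_k\sum_{i<k}u_i(y)$, so that $\|By\|^2\le(k-1)\sum_i\|u_i(y)\|^2$. With (2.2.1), this yields (2.1.1). □

From now on $T$ is of class $(K,\kappa)$, and $E(u):=\exp(-uB)$ for $u\ge0$. Since
$$\frac d{du}\|E(u)y\|^2=-2[E(u)y]^2,\tag{2.2.2}$$
each $E(u)$ is nonexpansive.

**Lemma 2.3.** *There is $C_0\ge1$, depending only on $K$, such that for all $y\in Y$ and $u>0$:*

1. $\|BE(u)y\|^2\le C_0u^{-1}[y]^2$ *and* $\|E(u)y-y\|^2\le C_0u[y]^2$;
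2. $[BE(u)y]^2\le C_0u^{-2}[y]^2$;
3. $[E(u)y]^2\le C_0[y]^2$.

*Proof.* For $w=y+iz$ in the complexification of $Y$, (2.1.2) gives
$$|\operatorname{Im}\langle Bw,w\rangle|\le2K[y][z]\le K\operatorname{Re}\langle Bw,w\rangle .$$
Thus $\|\exp(-\zeta B)\|\le1$ whenever $K|\operatorname{Im}\zeta|\le\operatorname{Re}\zeta$. This sector contains the disc with center $u$ and radius $u/K_1$, where $K_1=\sqrt{1+K^2}$. Cauchy's estimate gives $\|BE(u)\|\le K_1/u$.

For a unit vector $z\in Y$, it follows that $[E(u)^*z]^2\le K_1/u$. Therefore
$$|\langle BE(u)y,z\rangle|=|\langle By,E(u)^*z\rangle|\le K_2u^{-1/2}[y],\qquad K_2:=K\sqrt{K_1}.$$
Integration gives $\|E(u)y-y\|\le2K_2u^{1/2}[y]$, which proves (1). Part (2) follows from
$$[BE(u)y]^2\le\|BE(u/2)\|\,\|BE(u/2)y\|\,\|BE(u)y\|.$$
Finally,
$$[E(u)y]^2=\langle BE(u)y,y\rangle+\langle BE(u)y,E(u)y-y\rangle\le K[E(u)y][y]+2K_2^2[y]^2,$$
and this implies (3). □

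By (2.2.2) and part (3),
$$0\le\|E(u)y\|^2-\|E(v)y\|^2\le2C_0(v-u)[y]^2\qquad(0\le u\le v).\tag{2.3.1}$$

**Lemma 2.4.** *If $0<v<u$ and $y\in Y$, then*
$$\|E(u)y\|^2\le\|T^{\lceil v\rceil}y\|^2+\exp\Big(-\frac{(u-v)^2}{2u}\Big)\|y\|^2 .$$

*Proof.* We have $E(u)y=\sum_{i\ge0}p_iT^iy$ with the Poisson weights $p_i=\exp(-u)u^i/i!$. By convexity, $\|E(u)y\|^2\le\sum p_i\|T^iy\|^2$. The terms with $i\ge v$ contribute at most $\|T^{\lceil v\rceil}y\|^2$. For $a>0$,
$$\sum_{i<v}p_i\le\sum_{i\ge0}p_i\exp(a(v-i))=\exp\big(av-u+u\exp(-a)\big)\le\exp\big(-a(u-v)+ua^2/2\big).$$
Take $a=(u-v)/u$. □

## 3. Comparison of the two methods

Throughout this section $M=\operatorname{Fix}T$. For a product of projections, this is $\bigcap M_i$ [4, Lemma 2.4]. The quantities $e_n$, $t(z)$, and $x_n$ are defined as in the Introduction.

**Definition 3.1.** The steps in (1.0.1) are **admissible** if
$$\min\{\kappa,t(x_n)\}\le t_n\le t(x_n)\quad\text{for all }n.$$
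Their **accumulated length** is $s_n:=1+t_1+\dots+t_{n-1}$.

The exact steps are admissible, and so are their truncations at any level $L\ge2$. We fix admissible steps and put $y_n:=x_n-P_Mx\in Y$. Then $y_{n+1}=y_n-t_nBy_n$ and $\|T^iy_1\|=e_{i+1}$. Since $[P_Mx]=0$, (2.1.2) shows that $t(x_n)=t(y_n)$. Define
$$\Delta_j:=\|y_j\|^2-\|y_{j+1}\|^2,\qquad q(y):=[y]^2-\frac\kappa2\|By\|^2 .$$
By (2.1.1), $q^{1/2}$ is a seminorm on $Y$.

**Lemma 3.2.** *For every $j$,*
$$t_j\ge\kappa/2\qquad\text{and}\qquad t_j^2\|By_j\|^2\le t_j[y_j]^2\le\Delta_j.\tag{3.2.1}$$
*Moreover, for $m<n$,*
$$q\Big(\sum_{j=m}^{n-1}t_jy_j\Big)\le\big(\|y_m\|^2-\|y_n\|^2\big)\Big(s_n-s_m-\frac\kappa2(n-m)\Big).\tag{3.2.2}$$

*Proof.* Write $t=t_j$, $a=[y_j]^2$, and $b=\|By_j\|^2$. Then $\Delta_j=2ta-t^2b$ and $tb\le a$, while $t(y_j)\ge\kappa/2$ by (2.1.1). This gives (3.2.1).

Expanding, we find
$$(t-\kappa/2)\Delta_j-t^2q(y_j)=t(t-\kappa)(a-tb).$$
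The right side is nonnegative, because either $a=tb$ or $t\ge\kappa$. Thus $q(t_jy_j)^{1/2}\le\Delta_j^{1/2}(t_j-\kappa/2)^{1/2}$. The triangle and Cauchy–Schwarz inequalities now give (3.2.2). □

*In Lemmas 3.3–3.6 we assume that $t_j\le L$ for all $j$, where $L\ge2$.* The first of these lemmas exchanges a step of size $t$ for $E((1-\delta)t)$.

**Lemma 3.3.** *Let $0<\delta<1$ and $R:=112C_0^2L/\delta$. For $y\in Y$ and $U\ge0$, define*
$$V(y,U):=\frac1R\int_{-\infty}^U\|E(u^+)y\|^2\exp\Big(\frac{u-U}R\Big)\,du,\qquad u^+:=\max\{u,0\}.$$
*Then, for $m\le n$,*
$$V(y_n,U)\le V\big(y_m,\,U+(1-\delta)(s_n-s_m)\big).\tag{3.3.1}$$

*Proof.* By induction it is enough to treat $n=m+1$. Write $y=y_m$, $t=t_m$, $t'=(1-\delta)t$, and $\varphi(u)=[E(u)y]^2$. Set
$$g(u):=\|E(u^+)(y-tBy)\|^2-\|E((u+t')^+)y\|^2 .$$
We must show that $\int_{-\infty}^Ug(u)\exp(u/R)\,du\le0$. Put $r:=4C_0L/\delta$. Then $L\le r$, $R=28C_0r$, and $\exp(r/R)\le2$.

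If $u\le-L$, then $g(u)=-\Delta_m\le-t\varphi(0)$. Hence
$$\int_{-\infty}^{-L}g(u)\exp(u/R)\,du\le-\tfrac12Rt\varphi(0)=-14C_0rt\varphi(0).\tag{3.3.2}$$

For arbitrary $u$, the vector $z=E(u^+)y$ satisfies
$$\|z-tBz\|^2\le\|z\|^2+t^2\|By\|^2\le\|z\|^2+t\varphi(0).$$
With (2.3.1), this gives $g(u)\le3C_0t\varphi(0)$. Hence
$$\int_{-L}^{\min\{U,r\}}g(u)\exp(u/R)\,du\le12C_0rt\varphi(0).\tag{3.3.3}$$
This finishes the proof if $U\le r$.

Now let $u\ge r$, so that $z=E(r)E(u-r)y$. Lemma 2.3(1) gives
$$t^2\|Bz\|^2\le\frac{C_0t^2}r\,\varphi(u-r)\le\frac{\delta t}4\,\varphi(u-r).$$
For $0\le v\le t$, integration of Lemma 2.3(2) gives $[E(v)z-z]^2\le C_0(L/r)^2\varphi(u-r)\le\delta^2\varphi(u-r)/16$. Using $(a+b)^2\le a^2/(1-\delta/2)+2b^2/\delta$, we obtain
$$[E(v)z]^2\le\frac{\varphi(u)}{1-\delta/2}+\frac\delta8\,\varphi(u-r).$$
Since $1-\delta\le(1-\delta/2)^2$, it follows that
$$g(u)=-2t\varphi(u)+t^2\|Bz\|^2+2\int_0^{t'}[E(v)z]^2dv\le-\delta t\varphi(u)+\frac{\delta t}2\varphi(u-r).$$
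Integrate this, shift the variable in the last term, and use $\exp(r/R)\le2$. For $U>r$ the result is
$$\int_r^Ug(u)\exp(u/R)\,du\le\delta t\int_0^r\varphi(u)\exp(u/R)\,du\le2C_0rt\varphi(0).\tag{3.3.4}$$
The right sides of (3.3.2)–(3.3.4) add up to zero. □

The weight defining $V$ has total mass one, and the mean of $U-u$ under it is $R$. Consequently $V(y,0)=\|y\|^2$, the function $V(y,\cdot)$ is nonincreasing, and (2.3.1) gives
$$\|E(U)y\|^2\le V(y,U)\le\|E(U)y\|^2+2C_0R[y]^2.\tag{3.3.5}$$

Next we show that the iterates follow the semigroup over stretches that are long compared with $L$. It is important that the discrepancy is measured by $[y_m]$ and not by $\|y_m\|$.

**Lemma 3.4.** *For each $\gamma>0$ there is $\Lambda\ge1$, depending only on $K$ and $\gamma$, with the following property. If $\rho\ge\Lambda L$, $0\le s_n-s_m\le2\rho$, and $z=E(s_n-s_m)y_m$, then*
$$\|y_n-z\|^2\le\gamma\rho[y_m]^2\qquad\text{and}\qquad\big|\|y_n\|^2-\|z\|^2\big|\le\gamma\rho[y_m]^2 .$$

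*Proof.* Put $d=y_n-z$, $\mu=[y_m]^2$, $D=\|y_m\|^2-\|y_n\|^2$, and $u_j=s_n-s_{j+1}$. By telescoping,
$$d=\sum_{j=m}^{n-1}E(u_j)\big(I-t_jB-E(t_j)\big)y_j=\sum_{j=m}^{n-1}B\int_0^{t_j}\big(E(u_j+v)-E(u_j)\big)y_j\,dv.$$
By Lemma 2.3(2) and (3), the seminorm of the integrand is at most $2\sqrt{C_0}\,\omega_j[y_j]$, where $\omega_j=L/\max\{L,u_j\}$.

The intervals $[u_j,u_j+t_j]$ do not overlap, and $\omega_j\le\min\{1,2L/v\}$ for $v$ in the $j$th one. So $\sum t_j\omega_j^2\le\int_0^\infty\min\{1,2L/v\}^2dv=4L$. Also $\sum t_j[y_j]^2\le D$ and $[z]^2\le C_0\mu$. By (2.1.2) and Cauchy–Schwarz,
$$|\langle d,z\rangle|\le4KC_0(L\mu D)^{1/2}.$$
Combine this with (2.3.1) and the identity
$$\|y_n\|^2-\|z\|^2=\|d\|^2+2\langle d,z\rangle.\tag{3.4.1}$$
We get $D\le4C_0\rho\mu+8KC_0(L\mu D)^{1/2}$. Since $L\le\rho$, this implies $D\le C'\rho\mu$, and therefore
$$|\langle d,z\rangle|\le C''(L/\rho)^{1/2}\rho\mu,\tag{3.4.2}$$
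where $C'$ and $C''$ depend only on $K$.

On the other hand, (3.3.1) with $U=0$, (3.3.5), and (2.3.1) give, for every $\delta\in(0,1)$,
$$\|y_n\|^2-\|z\|^2\le2C_0\mu\,(2\delta\rho+112C_0^2L/\delta).\tag{3.4.3}$$
Choose first $\delta$ and then $\Lambda$ so that the right sides of (3.4.2) and (3.4.3) are at most $\gamma\rho\mu/3$. Both conclusions then follow from (3.4.1). □

**Lemma 3.5.** *Let $\delta,\eta\in(0,1)$ and $C_1:=3C_0^2$. There is $\Lambda\ge1$, depending only on $K,\delta,\eta$, such that the following holds with $\rho=\Lambda L$. For every $m$ there is $N>m$ with $\rho\le s_N-s_m\le2\rho$ for which either*

(a) $[y_N]^2\le\eta[y_m]^2$, *or*

(b) $[y_N]^2\le C_1[y_m]^2$ *and* $\kappa(N-m)\le(1+\delta)(s_N-s_m)$.

*Proof.* Put $\mu=[y_m]^2$. If $\mu=0$, the sequence is constant from $m$ on and (a) holds. Assume $\mu>0$, and write
$$\sigma_j=s_j-s_m,\qquad z(u)=E(u)y_m,\qquad\varphi(u)=[z(u)]^2 .$$
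Let $\beta=\delta/9$, and fix an integer $p$ with
$$h:=1/p\le\beta^2\sqrt\eta\,/(4C_0^{3/2}).\tag{3.5.1}$$
In this proof, $o(\cdot)$ refers to $\Lambda\to\infty$, at a rate depending only on $K,\delta,\eta$. We may assume $L<h\rho$.

Let $n_i$ be the first index $j\ge m$ with $\sigma_j\ge ih\rho$. For $0\le i\le p$, consider the window $W_i=\{j: n_i\le j<n_{i+1}\}$ and the interval $I_i=[\sigma_{n_i},\sigma_{n_{i+1}}]\subset[0,2\rho]$. The length of $I_i$ is $\tau_i=h\rho(1+o(1))$. By Lemma 3.4 and (2.2.2),
$$D_i:=\sum_{j\in W_i}\Delta_j=2\int_{I_i}\varphi(u)\,du+o(\rho\mu).\tag{3.5.2}$$

Choose $N\in W_p$ to minimize $[y_N]$. Then $\rho\le\sigma_N\le2\rho$, and $\tau_p[y_N]^2\le D_p$ by (3.2.1). Lemma 2.3(3) and (3.5.2) give
$$[y_N]^2\le2C_0\varphi(\rho)+o(\mu).$$
For large $\Lambda$ it follows that $[y_N]^2\le C_1\mu$, and that (a) holds if $\varphi(\rho)\le\eta\mu/(4C_0)$. In the remaining case, Lemma 2.3(3) gives
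$$\varphi(u)\ge\eta\mu/(4C_0^2)\qquad(0\le u\le\rho).\tag{3.5.3}$$
We show that (b) then holds.

**Claim.** If $\Lambda$ is large and $\beta p\le i<p$, then $\kappa|W_i|\le(1+5\beta)\tau_i$.

Put $f=\varphi(ih\rho)$. For $u\in I_i$, Lemma 2.3(2), (3.5.1), and (3.5.3) give
$$[z(u)-z(ih\rho)]\le2h\rho\,\frac{\sqrt{C_0\mu}}{\beta\rho}\le\beta\sqrt f .$$
Hence, with $w'=\int_{I_i}z(u)\,du$,
$$D_i\le2\tau_if\big((1+\beta)^2+o(1)\big),\qquad[w']\ge(1-\beta)\tau_i\sqrt f.\tag{3.5.4}$$

Let $w=\sum_{j\in W_i}t_jy_j$. By Lemmas 3.4 and 2.3(1), $\|y_j-z(u)\|=o(\sqrt{\rho\mu})$ whenever $j\in W_i$ and $\sigma_j\le u\le\sigma_{j+1}$. Thus $\|w-w'\|=o(\rho\sqrt{\rho\mu})$. Furthermore,
$$Bw=y_{n_i}-y_{n_{i+1}},\qquad Bw'=z(\sigma_{n_i})-z(\sigma_{n_{i+1}}).$$
The same two lemmas give $\|B(w-w')\|=o(\sqrt{\rho\mu})$ and $\|Bw\|^2=O(\rho\mu)$. Therefore
$$[w-w']^2\le\|B(w-w')\|\,\|w-w'\|=o(\rho^2\mu),$$
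and also $\|Bw\|^2=o(\rho^2\mu)$ because $\rho\ge\Lambda$. Using (3.5.3) and (3.5.4), we conclude that
$$q(w)\ge\tau_i^2f\big((1-\beta)^2-o(1)\big).$$
Now (3.2.2) yields, for large $\Lambda$,
$$\tau_i-\frac\kappa2|W_i|\ge\frac{q(w)}{D_i}\ge\frac{\tau_i}2\Big(\frac{(1-\beta)^2}{(1+\beta)^2}-o(1)\Big)\ge\frac{\tau_i}2(1-5\beta).$$
This proves the Claim.

The steps $t_j$ with $m\le j<N$ that are not covered by the Claim have total length at most $(\beta+3h)\rho\le4\beta\rho$. Each of them satisfies $\kappa\le2t_j$. Hence
$$\kappa(N-m)\le(1+5\beta)\sigma_N+4\beta\rho\le(1+\delta)\sigma_N ,$$
which gives (b). □

**Lemma 3.6.** *Let $0<\delta<1$. There is $\Lambda\ge1$, depending only on $K$ and $\delta$, such that the following holds with $\rho=\Lambda L$. If $n\ge14\rho/\delta^2$ and $s_n\le(1-\delta)\kappa n$, then*
$$n[y_m]^2\le\exp(-n/\rho)\|y_1\|^2\quad\text{for some }m\le n.$$

*Proof.* Take $\Lambda$ from Lemma 3.5 with $\eta=(3C_1)^{-16/\delta^2}$. Let $m_0$ minimize $[y_j]$ among the indices with $s_j-s_1<\rho$. By (3.2.1), $[y_{m_0}]^2\le\|y_1\|^2/\rho$ and $m_0\le3\rho\le n$.

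Repeated use of Lemma 3.5 produces indices $m_0<m_1<\cdots$. Each block from $m_i$ to $m_{i+1}$ has at most $4\rho$ steps, and we assign it one of the types (a), (b) that it satisfies. Let $m$ be the last $m_i$ not exceeding $n$. Let $N_a$ and $N_b$ count the blocks of each type before $m$.

Then $N_b\le s_n/\rho\le2n/\rho$. The blocks of type (b) contain at most $(1+\delta)s_n/\kappa\le(1-\delta^2)n$ steps in all. So
$$n\le3\rho+4\rho(N_a+1)+(1-\delta^2)n,$$
and hence $N_a\ge\delta^2n/(8\rho)$. It follows that
$$n[y_m]^2\le\frac n\rho\,\eta^{N_a}C_1^{N_b}\|y_1\|^2\le\frac n\rho\,3^{-2n/\rho}\|y_1\|^2\le\exp(-n/\rho)\|y_1\|^2.\qquad\square$$

We can now state the main result. It also takes account of any additional gain when the mean step exceeds $\kappa$.

**Theorem 3.7.** *Let $T$ be of class $(K,\kappa)$ and $0<\varepsilon<1$. There are $C,c>0$, depending only on $K$ and $\varepsilon$, such that for every $x\in X$, every choice of admissible steps, and every $n\in\mathbb N$,*
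$$\|x_n-P_Mx\|^2\le\|T^{\lceil(1-\varepsilon)S\rceil}x-P_Mx\|^2+C\exp(-cS/L)\,\|Tx-P_Mx\|^2,\tag{3.7.1}$$
*where $S=\max\{s_n,\kappa n\}$ and $L=\max\{2,t_1,\dots,t_{n-1}\}$.*

Since $S\ge\kappa n\ge n$, Lemma 2.2 shows that this contains (1.0.2). We record some consequences before giving the proof.

**Corollary 3.8.** *Let $T=P_k\cdots P_1$, let the steps be admissible for $\kappa=k/(k-1)$, and let $1\le\theta<\kappa$.*

1. *If the steps are bounded and $e_n^{1/n}\to1$, then $\limsup_n\|x_n-P_Mx\|/e_{\lceil\theta n\rceil}\le1$.*
2. *If the steps are bounded and $(e_n-e_{n+1})^{1/n}\to1$, then $\|x_n-P_Mx\|<e_{\lceil\theta n\rceil}$ for all large $n$.*
3. *If $t_n=o(n/\log n)$ and $n^\alpha e_n$ has a finite positive limit for some $\alpha>0$, then*
$$\limsup_n\frac{\|x_n-P_Mx\|}{\|T^nx-P_Mx\|}\le\Big(1-\frac1k\Big)^\alpha .$$

*The hypotheses on the steps hold automatically for the method truncated at a fixed level.*

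*Proof.* Choose $\varepsilon$ with $(1-\varepsilon)\kappa>\theta$, and put $j=\lceil\theta n\rceil$. For bounded steps and large $n$, (3.7.1) gives
$$\|y_n\|^2\le e_{j+1}^2+C\exp(-c'n)e_1^2$$
with $c'>0$. This proves (1). It also proves (2), since $e_j^2-e_{j+1}^2\ge(e_j-e_{j+1})^2$.

In (3) we have $L=o(n/\log n)$, so the remainder in (3.7.1) is $o(e_n^2)$. The upper limit is therefore at most $((1-\varepsilon)\kappa)^{-\alpha}$. Let $\varepsilon\to0$. □

*Proof of Theorem 3.7.* Fix $n$. Continuing with the steps $\min\{\kappa,t(x_j)\}$ for $j\ge n$, we may assume that all steps are at most $L$. Put $\delta=\varepsilon/5$. Take $V$ and $R$ from Lemma 3.3, and $\rho$ from Lemma 3.6.

Since $\|y_n\|\le\|y_1\|$, a suitable $C$ makes (3.7.1) true whenever $S/L$ is below a given bound depending on $K$ and $\varepsilon$. We may therefore assume that $S\ge28\rho/\delta^2$. In particular, $\delta S\ge1$. We claim that
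$$\|y_n\|^2\le V\big(y_1,(1-3\delta)S\big)+4C_0\exp\Big(-\frac S{2\rho}\Big)\|y_1\|^2.\tag{3.7.2}$$

*Case 1: $s_n>(1-\delta)\kappa n$.* Then $s_n-1\ge(1-2\delta)S$. So (3.3.1), with $m=1$ and $U=0$, gives (3.7.2).

*Case 2: $s_n\le(1-\delta)\kappa n$.* Then $S=\kappa n\le2n$, and Lemma 3.6 applies. For the index $m\le n$ that it provides, (2.3.1) and (3.3.5) give
$$\|y_n\|^2\le\|y_m\|^2\le\|E(S)y_m\|^2+2C_0S[y_m]^2\le V(y_m,S)+4C_0\exp(-n/\rho)\|y_1\|^2 .$$
By (3.3.1) and the monotonicity of $V(y_1,\cdot)$, we have $V(y_m,S)\le V(y_1,(1-3\delta)S)$. This again gives (3.7.2).

Splitting the integral that defines $V$ at $u=(1-4\delta)S$, we get
$$V\big(y_1,(1-3\delta)S\big)\le\|E((1-4\delta)S)y_1\|^2+\exp(-\delta S/R)\|y_1\|^2 .$$
Lemma 2.4, with $v=(1-\varepsilon)S$, gives
$$\|E((1-4\delta)S)y_1\|^2\le e_{\lceil(1-\varepsilon)S\rceil}^2+\exp(-\delta^2S/2)\|y_1\|^2 .$$
The ratios $\rho/L$ and $R/L$ depend only on $K$ and $\varepsilon$, and $L\ge2$. So the last two inequalities and (3.7.2) prove (3.7.1). □

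*Remark.* The remainder cannot be omitted in general, even for bounded steps. In [4, Example 3.24] we have $\|T\|=1/4$, so all steps are at most $4/3$. Yet $e_3=0$ and $x_n\ne P_Mx$ for every $n$.

We turn to the roles of $\kappa$ and $L$. Both examples below use a small oscillating component that keeps the exact steps nearly constant. This is an instance of the zigzag behavior of line searches studied by Akaike [1].

**Lemma 3.9.** *Let $\lambda>0$, and let $H_n\to H$ be real $d\times d$ matrices with $\langle Hv,v\rangle>0$ for $v\ne0$. For each $n$, put $B_n=(H_n/n)\oplus\lambda$ on $\mathbb R^d\oplus\mathbb R$, and consider*
$$y_{j+1}=y_j-t_jB_ny_j,\qquad t_j=\langle B_ny_j,y_j\rangle/\|B_ny_j\|^2,\qquad y_j=(v_j,h_j).$$
*Suppose that $v_1\to v\ne0$ and $n\lambda h_1^2\to\langle Hv,v\rangle$ as $n\to\infty$. Then, uniformly for $1\le j\le n$,*
$$t_j\to2/\lambda\qquad\text{and}\qquad y_j-\Big(\exp\Big(-\frac{2j}{\lambda n}H\Big)v,\ 0\Big)\to0 .$$

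*Proof.* Put $a_j=\langle H_nv_j,v_j\rangle$, $r_j=n\lambda h_j^2/a_j$, and $\xi_j=\|H_nv_j\|^2/(n\lambda a_j)$. Direct calculation gives
$$\lambda t_j=\frac{1+r_j}{r_j+\xi_j},\qquad v_{j+1}=v_j-\frac{t_j}nH_nv_j,\qquad r_{j+1}=\frac1{r_j}\Big(\frac{1-\xi_j}{1+\xi_j/r_j}\Big)^2\frac{a_j}{a_{j+1}}.$$
Thus $b_j=\log r_j$ satisfies $b_{j+1}=-b_j+\Phi_n(v_j,b_j)$. Here $\Phi_n$ depends smoothly on its arguments and on $(H_n,1/n)$, and it vanishes when $1/n$ is replaced by $0$. On any compact subset of $(\mathbb R^d\setminus\{0\})\times[-1,1]$, therefore, $\Phi_n$ and its Lipschitz constant are $O(1/n)$.

As long as $|b_j|\le1$ and $j\le n$, we have $t_j\le4/\lambda$. So $\|v_{j+1}-v_j\|=O(\|v_j\|/n)$, and $v_j$ stays in a fixed compact set not containing $0$. Applying the recursion once and twice gives
$$|b_{j+1}|\le|b_j|+\frac{C'}n,\qquad|b_{j+2}-b_j|\le\frac{C'}n\Big(|b_j|+\frac1n\Big),$$
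with $C'$ independent of $n$. Since $b_1\to0$, induction shows that $|b_j|\le C''(|b_1|+1/n)<1$ for all $j\le n$ when $n$ is large.

Hence $r_j\to1$, $t_j\to2/\lambda$, and $h_j\to0$ uniformly. The assertion about $v_j$ follows from $v_j=\prod_{i<j}(I-t_iH_n/n)\,v_1$. □

If $M_1,\dots,M_k$ are lines through the origin in $\mathbb R^2$, then $T$ acts on $M_k$ as a scalar. The scalar is $1$ when the lines coincide, and it is $-\cos^k(\pi/k)$ when $M_j$ makes the angle $j\pi/k$ with a fixed axis. By continuity, every value in between occurs. We take orthogonal direct sums of such configurations.

**Example 3.10.** *For the accelerated MAP, $\kappa$ in (1.0.2) cannot be replaced by any number larger than*
$$\kappa_k^*:=\frac2{1+\cos^k(\pi/k)}=1+\frac{\pi^2}{4k}+O(k^{-2}).$$

Let $\theta>\kappa_k^*$, and choose $\lambda\ne1$ with $2/\theta<\lambda<2/\kappa_k^*$. For each $n\ge2$ there are $k$ planes in $\mathbb R^4$ for which $B=\operatorname{diag}(1/n,\lambda)$ on $M_k\cong\mathbb R^2$. Then $M=\{0\}$ and $T$ is invertible on $M_k$. So we can choose $x$ with $Tx=(1,(n\lambda)^{-1/2})$.

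By Lemma 3.9, the first $n$ exact steps are bounded independently of $n$, and
$$\lim_n\|x_n\|=\exp(-2/\lambda)>\exp(-\theta)=\lim_ne_{\lceil\theta n\rceil}.$$
Since $e_1\to1$, the remainder in (1.0.2) tends to zero, and the assertion follows.

In particular, $\kappa=2$ is optimal for $k=2$, and $\kappa-1=1/(k-1)$ has the optimal order as $k\to\infty$. Moreover, $I-\operatorname{diag}(1/n,\lambda)$ is of class $(1,\kappa)$ whenever $\lambda\le2/\kappa$. So the same argument shows that, for the full class $(K,\kappa)$, the factor $\kappa$ in Theorem 3.7 is best possible.

**Example 3.11.** *Fix $k\ge100$. For every large $n$ there are $k$ subspaces of $\mathbb R^8$ and a point $x$ such that the untruncated accelerated MAP satisfies*
$$e_1<1.04,\qquad e_n<0.29,\qquad\|x_n-P_Mx\|>0.35 .$$
*Thus, for small $\varepsilon$, the factor $C\exp(-cn/L)$ in (1.0.2) cannot be replaced by a null sequence depending only on $k$ and $\varepsilon$.*

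Let $\omega=\exp(2\pi i/k)$ and $\sigma=8/(nk|1-\omega|)$. In $\mathbb C^2=\mathbb R^4$, take the complex lines spanned by
$$f_j=(\sqrt{1-\sigma},\ \sqrt\sigma\,\omega^j)\qquad(j=1,\dots,k).$$
(This family is familiar from the study of Bargmann invariants; see [13].) The product of the corresponding projections multiplies $f_k$ by $(1-\sigma(1-\bar\omega))^k=1-\zeta_n/n$, where
$$\zeta_n\to\zeta:=8\big(\sin(\pi/k)+i\cos(\pi/k)\big).$$
Since $\cos^k(\pi/k)>1/2$, we can add two planar configurations to obtain
$$B=\operatorname{diag}(2/n,\ \zeta_n/n,\ \lambda)\quad\text{on }M_k\cong\mathbb R\oplus\mathbb C\oplus\mathbb R,\qquad\lambda=3/2 .$$
Again $M=\{0\}$, and $T$ is invertible on $M_k$ for large $n$. Put
$$H=\operatorname{diag}(2,\zeta),\qquad v=(1,\tfrac14),\qquad\tau=\frac{\langle Hv,v\rangle}{\|Hv\|^2}\ge\frac14,\qquad v'=v-\tau Hv,$$
where the inner product is the real one. The imaginary part of the second coordinate of $v'$ has absolute value at least $\frac12\cos(\pi/k)$.

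Choose $x$ with $Tx=(v,\gamma n^{-3/2})$, where $\gamma>0$ is defined by $\lambda^3\tau^2\gamma^2=\langle Hv',v'\rangle$. Then $t_1/n\to\tau$. Hence $x_2=(v_2,h_2)$ satisfies $v_2\to v'$ and $n\lambda h_2^2\to\langle Hv',v'\rangle$. Lemma 3.9, applied from $x_2$ on, gives
$$\lim_n\|x_n\|=\|\exp(-\tfrac43H)v'\|\ge\tfrac12\cos(\pi/k)\exp\big(-\tfrac{32}3\sin(\pi/k)\big)>0.35 .$$
On the other hand, $e_1^2\to17/16$ and
$$\lim_ne_n^2=\|\exp(-H)v\|^2\le\exp(-4)+\tfrac1{16}<0.29^2 .$$
This proves the assertion. Among $t_1,\dots,t_{n-1}$, only the first step is long.

**Open Problem.** For $k\ge3$, what is the largest number that can replace $\kappa$ in (1.0.2)? It lies between $k/(k-1)$ and $\kappa_k^*$; for $k=3$ these bounds are $3/2$ and $16/9$. We also do not know whether the dependence on $L$ can be removed when $k=3$.

## References

1. H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math. **11** (1959), 1–16.
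2. C. Badea and D. Seifert, *Ritt operators and convergence in the method of alternating projections*, J. Approx. Theory **205** (2016), 133–148.
3. H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, *Optimal rates of linear convergence of relaxed alternating projections and generalized Douglas–Rachford methods for two subspaces*, Numer. Algorithms **73** (2016), 33–76.
4. H. H. Bauschke, F. Deutsch, H. Hundal, and S.-H. Park, *Accelerating the convergence of the method of alternating projections*, Trans. Amer. Math. Soc. **355** (2003), 3433–3461.
5. Y. Bello-Cruz, *On the sharp linear convergence rate of the circumcentered–reflection method on subspaces*, arXiv:2606.07888.
6. P. L. Combettes and I. Yamada, *Compositions and convex combinations of averaged nonexpansive operators*, J. Math. Anal. Appl. **425** (2015), 55–70.
7. B. Delyon and F. Delyon, *Generalization of von Neumann's spectral sets and integral representation of operators*, Bull. Soc. Math. France **127** (1999), 25–41.
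8. W. B. Gearhart and M. Koshy, *Acceleration schemes for the method of alternating projections*, J. Comput. Appl. Math. **26** (1989), 235–249.
9. L. G. Gubin, B. T. Polyak, and E. V. Raik, *The method of projections for finding the common point of convex sets*, USSR Comput. Math. Math. Phys. **7**(6) (1967), 1–24.
10. I. Halperin, *The product of projection operators*, Acta Sci. Math. (Szeged) **23** (1962), 96–99.
11. M. Hegland and J. Rieger, *Generalized Gearhart–Koshy acceleration is a Krylov subspace method*, arXiv:2311.18305.
12. T. Kato, *Perturbation Theory for Linear Operators*, second edition, Springer, Berlin, 1976.
13. S. S. Pratapsi, J. Gouveia, L. Novo, and E. F. Galvão, *An elementary characterization of Bargmann invariants*, arXiv:2506.17132.
14. M. K. Tam, *Gearhart–Koshy acceleration for affine subspaces*, arXiv:2007.00844.
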